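# The Worst-Case Gap of Formulations for the Single-Airport Ground Holding Problem with Banking Constraints

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

In the ground holding problem with banking constraints (GHB), flights are assigned to capacitated time intervals so that each of several disjoint groups, called banks, lands within a window of given width. Hoffman and Ball constructed five models of GHB and observed that the LP relaxation of their ghost flight model was nearly exact. We determine how far from exact it can be.

Assume that the last interval can accept all flights, that each bank fits into any window of its width with one interval to spare, and that the published schedule respects the banks. Let $\omega+1$ be the largest width. Let the integer $\kappa$ bound the ratio between the capacities of any two runs of $\omega$ intervals before the last. We round any LP solution in polynomial time, violating no constraint, so that the mean delay (the weighted power mean given by the objective) rises by at most $(\kappa+5)\omega$ intervals. The bound is independent of the numbers of flights, banks and intervals, and the worst-case gap is at least $(\kappa-5)\omega$. For three of the other four models, the gap can grow linearly with the number of flights. We also obtain guarantees for general delay costs and, with a constant factor of extra capacity, for general capacities.

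## 1. Introduction

When weather lowers the rate at which an airport can accept arrivals, traffic managers delay inbound flights before they take off. Deciding which flights should wait, and for how long, is the ground holding problem (GH), which goes back to Odoni [9].

Time is divided into intervals $t=1,\dots,T$, and interval $t$ can accept $b_t$ flights. Each flight $f\in F$ has a scheduled arrival interval $a_f$ and a weight $C_f>0$. If $x_{ft}$ indicates that $f$ lands in interval $t$, and $\sigma>1$ is fixed, then GH is the following integer program.

$$\text{Min}\ \sum_{f}\sum_{t\ge a_f} C_f\,(t-a_f)^\sigma x_{ft} \tag{1.1}$$

subject to

$$\sum_t x_{ft}=1\ \text{ for all } f,\qquad \sum_f x_{ft}\le b_t\ \text{ for all } t, \tag{1.2}$$

$$x_{ft}\in\{0,1\},\qquad x_{ft}=0\ \text{ for } t<a_f. \tag{1.3}$$

GH is a transportation problem. At a hub, however, flights that feed the same connections have to arrive together. Hoffman and Ball [4] therefore added *banking constraints*: the flights of bank $\Phi_j$ must land within $w_j$ consecutive intervals. The resulting problem is GHB. Throughout this paper the banks are disjoint.

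Hoffman and Ball compared five models of GHB by their *value gap*, the percentage by which the LP optimum falls short of the integer optimum. Two of the models, XSS and XGF, have equivalent relaxations, and their value gap never exceeded 2.32% in the experiments. The explanation offered was that their banking constraints induce facets. Bertsimas and Stock Patterson [2] gave a similar account of their network model. A facet theorem does not bound a gap, though. It leaves open whether small errors accumulate over a long congested period, and whether a fractional solution can be turned into a good schedule without branching.

We answer both questions. Define the *mean delay* of an integer or fractional solution by

$$D(x)=\Big(\sum_f\sum_{t\ge a_f} C_f(t-a_f)^\sigma x_{ft}\Big/\sum_f C_f\Big)^{1/\sigma}.$$

Minimizing $D$ is the same as minimizing (1.1). The *delay gap* of a model is the least mean delay of an integer solution minus the least mean delay of an LP solution.

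Under the three assumptions of section 3, we show that the worst-case delay gap of XGF lies between $(\kappa-5)\omega$ and $(\kappa+5)\omega$. Here $\omega+1$ is the largest bank width and $\kappa$ measures the variation in capacity. The upper bound comes from a polynomial-time algorithm. The lower bound survives the addition of all valid inequalities that involve a single bank. Under the same assumptions, the models XTC, XW and XMM can have a delay gap proportional to the number of flights. To our knowledge, these are the first worst-case guarantees for GHB.

The closest earlier work concerns scheduling and unsplittable flow. With $b_t=1$ and $w_j=|\Phi_j|$, a bank is a non-preemptive job. Non-preemptive total flow time has no constant-factor approximation unless P = NP (Kellerer, Tautenhahn and Woeginger [5]). This led Bansal et al. [1] to study faster machines.

For single-source unsplittable flow with $k$ demands of size at most $d$, Kumar and Swamy [6] recently gave two roundings. One preserves cost with error $O(d\log k)$. The other loses a factor $1+\varepsilon$ in cost with excess load $O(d\log(1/\varepsilon))$. Traub, Vargas Koch and Zenklusen [11] preserve cost with error $2d$ in planar networks. Our main bound has neither the logarithm nor the cost factor. The reason is that the objective (1.1) lets us make the fractional banks non-crossing, which plays the role of planarity.

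Section 2 recalls the models, and section 3 passes from flights to whole banks. Section 4 contains the main results. Section 5 treats general delay costs and general capacities, and section 6 closes the paper.

## 2. Models of GHB

Let $n_j=|\Phi_j|$. We regard each non-bank flight as a bank with $n_j=w_j=1$. Put

$$N=\max_j n_j,\qquad \omega=\max_j w_j-1,\qquad A_j=\max_{f\in\Phi_j}a_f .$$

We may suppose that $N\ge2$ and that $w_j\le T$ for all $j$. A *block* is a set $I=[l,r]$ of consecutive intervals, and $b(I)$ is its total capacity. Polynomial time means polynomial in $|F|$, $T$ and the size of the data, with arithmetic on the powers in (1.1) counted as exact.

Each of the following models from [4] adds constraints to GH for every bank $j$, all $f,g\in\Phi_j$ and all $t$. The $z$-variables are binary. The *LP relaxation* lets all binary variables range over $[0,1]$.

**Formulation 1: XGF (the Ghost Flight model).** Write $X_f(t)=\sum_{s\le t}x_{fs}$ and $Z_j(t)=\sum_{s\le t}z_{js}$. The constraints are

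$$Z_j(T)=1,\qquad X_f(t)\le Z_j(t)\le X_f(t+w_j-1). \tag{2.1}$$

**Formulation 2: XSS (the Double Sum model).** The constraints are $X_f(t)\le X_g(t+w_j-1)$. By Theorem 7 of [4], the relaxation of XSS is the projection of that of XGF onto $x$. The two models therefore have the same delay gap.

**Formulation 3: XTC (the Time Coefficient model).** The constraints are $\sum_t t\,x_{ft}-\sum_t t\,x_{gt}\le w_j-1$. (The right-hand side in [4] is $w_j$. Our result holds for both versions.)

**Formulation 4: XW (the Window model).** The constraints are $\sum_t z_{jt}=1$ and $z_{jt}\le\sum_{s=t}^{t+w_j-1}x_{fs}$.

**Formulation 5: XMM (the Monotone Markers model).** The constraints are $z_{j0}\ge z_{j1}\ge\dots\ge z_{jT}$, $\ z_{jt}+x_{ft}\le1$ and $x_{ft}\le\sum_{s=t-w_j}^{t-1}z_{js}$.

## 3. From Flights to Banks

Our main results rest on three assumptions.

**Assumption 1.** $b_T\ge|F|$. As in [4], the last interval absorbs whatever cannot land earlier.

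**Assumption 2.** If $n_j\ge2$, then $w_j\ge2$ and every block of $w_j-1$ intervals has capacity at least $n_j$. This is the assumption of [4] that a bank fits into any window of its width, with one interval to spare.

The spare interval cannot be dropped. With $b_t=3$ and many banks of size 2 and width 1, the LP lands three flights per interval and an integer solution lands only two. The delay gap is then unbounded.

**Assumption 3.** The scheduled arrivals $a_f$ of bank $j$ differ by at most $w_j-1$. That is, the published schedule satisfies its own banking constraints.

Let $Q$ be the least capacity of a block of $\omega$ intervals in $[1,T-1]$. Assumption 2 gives $Q\ge N$. Let $\kappa$ be a positive integer such that every such block has capacity at most $\kappa Q$. If the capacity is constant before $T$, we may take $\kappa=1$. If it varies by a factor of two, we may take $\kappa=2$.

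### 3.1 Quantiles

Fix a solution $(x,z)$ of the relaxation of XGF. For $\theta\in(0,1]$, define

$$q_f(\theta)=\min\{t: X_f(t)\ge\theta\},\qquad s_j(\theta)=\min\{t:Z_j(t)\ge\theta\}.$$

These functions are nondecreasing, and $q_f\ge a_f$. If $\theta$ is uniform, then $q_f(\theta)=t$ with probability $x_{ft}$. The use of a common threshold is standard (see Bertsimas, Teo and Vohra [3]).

**Lemma 1:** For all $f\in\Phi_j$ and all $\theta$, we have $s_j(\theta)\le q_f(\theta)\le s_j(\theta)+w_j-1$.

**Proof:** By (2.1), $Z_j(q_f(\theta))\ge X_f(q_f(\theta))\ge\theta$ and $X_f(s_j(\theta)+w_j-1)\ge Z_j(s_j(\theta))\ge\theta$. •

Let $e_j(\theta)=\max_{f\in\Phi_j}q_f(\theta)$, and let $\mu_j$ be its distribution for uniform $\theta$. By Lemma 1,

$$e_j\ge A_j\quad\text{and}\quad q_f\le e_j\le q_f+\omega\quad\text{for all } f\in\Phi_j. \tag{3.1}$$

The *load* of these distributions is $\beta_t=\sum_j n_j\mu_j(t)$.

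**Lemma 2:** For every block $I\subseteq[1,T-1]$, we have $\beta(I)\le b(I)+\kappa Q$.

**Proof:** Let $I=[l,r]$. If $e_j(\theta)\in I$, then $q_f(\theta)\in[l-\omega,r]$ for every $f\in\Phi_j$. By (1.2), $\beta(I)$ is at most $b(I)$ plus the capacity of the (at most) $\omega$ intervals that precede $l$. •

### 3.2 Sequencing whole banks

The next lemma adapts the usual analysis of the earliest-deadline rule.

**Lemma 3:** Let Assumptions 1 and 2 hold. Suppose that deadlines $d_j\in[A_j,T]$ and an integer $k\ge0$ satisfy

$$\sum_{j:\ A_j\ge l,\ d_j\le r}n_j\ \le\ b([l,r])+kQ\qquad\text{for all }1\le l\le r<T. \tag{3.2}$$

Then one can find in polynomial time a feasible solution of GHB in which every flight of bank $j$ lands by $d_j+(k+1)\omega$.

**Proof:** Give each interval $t<T$ exactly $b_t$ slots, and give $T$ unlimited slots, as Assumption 1 permits. Number the slots chronologically and scan them in order. At a free slot in interval $t$, call an unscheduled bank *available* if $A_j\le t$. If no bank is available, leave the slot idle. Otherwise, give the next $n_j$ slots, starting with this one, to an available bank $j$ with least deadline.

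No flight lands early and no capacity is exceeded. By Assumption 2, any $n_j$ consecutive slots lie within $w_j$ consecutive intervals. So the solution is feasible.

Fix $j$ and let $r=d_j$. We may suppose that $r<T$. Let $v$ be the last slot before the start of $j$ that is idle or is the first slot of a bank with deadline greater than $r$. Let $l-1$ be the interval of $v$. If there is no such slot, put $v=0$ and $l=1$.

Consider the banks started after $v$, up to and including $j$. All have deadlines at most $r$, so none was available at $v$. Hence each has $A_i\ge l$, and in particular $l\le r$. These banks occupy consecutive slots, beginning no later than $v+N$. By (3.2), the last slot of $j$ has number at most

$$v+N+b([l,r])+kQ\ \le\ b([1,r])+(k+1)Q.$$

The $(k+1)\omega$ intervals after $r$ either include $T$ or contain at least $(k+1)Q$ slots. •

## 4. Worst-Case Results

### 4.1 Rounding the ghost flight model

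Two distributions *cross* if there are intervals $t_1<t_2<t_3<t_4$ with $t_1,t_3$ in the support of one and $t_2,t_4$ in the support of the other. Let $\Gamma_j=\sum_{f\in\Phi_j}C_f$. For distributions $\nu_j$ supported on $[A_j,T]$, define

$$\operatorname{cost}(\nu)=\sum_j\Gamma_j\sum_{t\ge A_j}(t-A_j)^\sigma\,\nu_j(t).$$

**Lemma 4:** One can find in polynomial time distributions $\nu_j$ on $[A_j,T]$, no two of which cross, with $\sum_jn_j\nu_j=\beta$ and $\operatorname{cost}(\nu)\le\operatorname{cost}(\mu)$.

**Proof:** Minimize $\operatorname{cost}(\nu)$ subject to $\sum_j n_j\nu_j=\beta$. This is a transportation problem in the amounts $n_j\nu_j(t)$, and $\mu$ is feasible for it. Its unit costs are $\gamma_j(t-A_j)^\sigma$, where $\gamma_j=\Gamma_j/n_j$.

Take an optimal solution and group the banks by the pair $(A_j,\gamma_j)$. Within each group, hand out the group's load chronologically, completing one bank before beginning the next. The solution remains optimal, and banks of the same group do not cross.

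Suppose that banks $i$ and $j$ of different groups cross, with $i$ at $t_1,t_3$ and $j$ at $t_2,t_4$. Let $A=\max(A_i,A_j)$, and for real $t\ge A$ put

$$h(t)=\gamma_i(t-A_i)^\sigma-\gamma_j(t-A_j)^\sigma .$$

If $i$ has load at $s\ge A$ and $j$ has load at $s'\ge A$, then $h(s)\le h(s')$. Otherwise, exchanging a small amount would lower the cost. Since $t_2\ge A$, we obtain

$$h(t_3)\le\min\{h(t_2),h(t_4)\}. \tag{4.1}$$

For $t>A$, the derivative $h'(t)$ has the sign of

$$\gamma_i\Big(\frac{t-A_i}{t-A_j}\Big)^{\sigma-1}-\gamma_j. \tag{4.2}$$

*Case 1: $A_i\le A_j$.* Expression (4.2) is either strictly decreasing or a nonzero constant. So $h$ is strictly monotone, or it strictly rises and then strictly falls. Either way $h(t_3)>\min\{h(t_2),h(t_4)\}$, contrary to (4.1).

*Case 2: $A_i>A_j$.* Now $t_1\ge A$, so the exchange argument also gives $h(t_1)\le h(t_2)$. Expression (4.2) is strictly increasing, so $h(t_2)<\max\{h(t_1),h(t_3)\}$. Together with (4.1), this is a contradiction. •

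The next lemma is a direct version, for our setting, of the planar rounding of [11]. Its proof uses the bit-by-bit method of Lovász, Spencer and Vesztergombi [8].

**Lemma 5:** Given $\nu$ as in Lemma 4, one can find in polynomial time intervals $\tau_j\ge A_j$ such that $\sum_j\Gamma_j(\tau_j-A_j)^\sigma\le\operatorname{cost}(\nu)$ and

$$\sum_{j:\ \tau_j\in I}n_j<\beta(I)+2N+1\qquad\text{for every block } I.$$

**Proof:** We work with the tails $y_j(t)=\sum_{s>t}\nu_j(s)$ for $0\le t\le T$. The cost is a linear function of the tails with nonnegative coefficients. The load of $[l,r]$ is $Y(l-1)-Y(r)$, where $Y=\sum_jn_jy_j$.

Choose $K$ with $2^K>|F|$, and round every $y_j(t)$ down to a multiple of $2^{-K}$. The new values are again the tails of distributions. No support grows and the cost does not rise. Each $Y(t)$ falls by an amount in $[0,1)$, so the load of a block rises by less than 1.

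Now perform rounds $i=K,K-1,\dots,1$. At the start of round $i$, all tails are multiples of $2^{-i}$. A *step* of bank $j$ is a set $\{t:t'\le t<t''\}$, where $t'<t''$ are consecutive points of its support. The tail $y_j$ is constant on each step. Call the step *odd* if this constant is an odd multiple of $2^{-i}$. Since no two distributions cross, any two steps are nested or disjoint.

Take the odd steps in order of nonincreasing length, and change the tail on each by $+2^{-i}$ or $-2^{-i}$. When a step is reached, every step treated earlier contains it or is disjoint from it. Hence the change made to $Y$ so far in this round is constant on the step. Choose the sign opposite to that change, or either sign if it is zero. By induction, no $Y(t)$ changes by more than $N2^{-i}$ in the round. Reversing all the signs preserves this bound, and one of the two choices does not raise the cost. We take that one.

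Two distinct odd values differ by at least $2\cdot2^{-i}$. So the new tails are nonincreasing, lie in $[0,1]$ and are multiples of $2^{-(i-1)}$. No support grows, so no crossing is created.

After round 1, each distribution is concentrated on one interval $\tau_j$. Over all rounds, each $Y(t)$ has changed by less than $N$. •

**Theorem 1:** Let Assumptions 1–3 hold. From any solution $(x,z)$ of the LP relaxation of XGF, one can compute in polynomial time a feasible integer solution $\hat x$ of GHB with

$$D(\hat x)\le D(x)+(\kappa+5)\,\omega .$$

**Proof:** Form $\mu$ as in section 3.1, and apply Lemmas 4 and 5. By Lemma 2, the banks with $\tau_j$ in a block $I\subseteq[1,T-1]$ have total size less than $b(I)+\kappa Q+2N+1$. This total is an integer and $N\le Q$, so it is at most $b(I)+(\kappa+2)Q$. Since $\tau_j\ge A_j$, condition (3.2) holds with $d_j=\tau_j$ and $k=\kappa+2$.

Lemma 3 now gives a feasible solution $\hat x$ with arrival times $t_f\le\tau_j+(\kappa+3)\omega$ for $f\in\Phi_j$. By Assumption 3,

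$$0\le t_f-a_f\le(\tau_j-A_j)+(\kappa+4)\omega. \tag{4.3}$$

Choose a flight $f$ with probability proportional to $C_f$, let $j$ be its bank, and choose $\theta$ uniformly. Let $\|\cdot\|$ be the $L^\sigma$ norm on this probability space. Lemmas 4 and 5 give $\|\tau_j-A_j\|\le\|e_j-A_j\|$. By (3.1), we have $0\le e_j-A_j\le q_f-a_f+\omega$. Minkowski's inequality and (4.3) then yield

$$D(\hat x)\le\|e_j-A_j\|+(\kappa+4)\omega\le\|q_f-a_f\|+(\kappa+5)\omega=D(x)+(\kappa+5)\omega.\quad\bullet$$

**Corollary 1:** Under Assumptions 1–3, if the optimal mean delay is $D^*>0$, then the value gap of XGF and XSS, expressed as a fraction, is at most $\sigma(\kappa+5)\omega/D^*$.

**Proof:** For an optimal LP solution $x$, the value gap is $1-(D(x)/D^*)^\sigma\le\sigma(1-D(x)/D^*)$. •

So, for fixed $\kappa$ and $\omega$, the value gap tends to zero as congestion grows.

### 4.2 A matching lower bound

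Let $G(\kappa,\omega)$ be the supremum of the delay gap of XGF over all instances that satisfy Assumptions 1–3 with parameters $\kappa$ and $\omega$.

**Theorem 2:** For every $\sigma>1$ and all positive integers $\kappa$ and $\omega$,

$$\max\{(\kappa-5)\omega,\ \lfloor\omega/2\rfloor-1\}\ \le\ G(\kappa,\omega)\ \le\ (\kappa+5)\omega .$$

The lower bound $(\kappa-5)\omega$ remains true if XGF is strengthened by all valid inequalities that involve the variables of only one bank.

**Proof:** The upper bound is Theorem 1. In both constructions below all weights are equal, so $D$ is at least the arithmetic mean of the delays.

*The instance.* For the first lower bound we may suppose that $\kappa\ge6$. Put $k=\kappa-1$, $N=k\omega$ and $m=k^2(k+1)N$. The horizon begins with $m$ *cycles*. Each cycle consists of a *peak* interval of capacity $kN-\omega$, followed by $\omega$ intervals of capacity $k$. Next come $H$ intervals of capacity $k$, with $k$ non-bank flights scheduled in each, and then the interval $T$.

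Every other flight belongs to a bank of size $N$ and width $\omega+1$:

- Each cycle has $k$ *split* banks. A split bank has $N-\omega$ flights scheduled at the peak and $\omega$ flights scheduled in the next interval.
- Each cycle whose index is not a multiple of $k$ also has one *plain* bank, all of whose flights are scheduled at the peak.

Every block of $\omega$ intervals before $T$ has capacity between $N$ and $(k+1)N$. So Assumptions 1–3 hold with the given $\kappa$.

*A fractional solution.* Land the early flights of each split bank at its peak. Land the late flights in the remaining intervals of the cycle, which they fill exactly. This leaves $N(k-1)/k$ slots at each peak. Fill these with fractions of whole plain banks, first come, first served. Fewer than $N$ flights are waiting at the end of any cycle, and none are waiting after every $k$-th cycle. Every slot of every cycle is used, and the non-bank flights land on time. Hence the mean delay tends to 0 as $H\to\infty$.

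Each bank is assigned a convex combination of integer assignments. Each of these extends to a feasible solution by sending all other flights to $T$. So the fractional solution satisfies (2.1) and every valid inequality on a single bank.

*Integer solutions.* Let $U$ be the number of slots in the $m$ cycles that a feasible integer solution leaves unused. We claim that $U>(k-4)N$. Suppose not.

Say that a bank *touches* a peak if one of its flights lands there. Fix a peak, and let $g$ be the number of banks from earlier cycles that touch it. By comparison with the fractional solution, fewer than $U+N$ flights are scheduled before this peak and have not landed before it. The $g$ banks can land at most $N$ flights before the peak, since they can use only the $\omega$ preceding intervals. Thus $(g-1)N<U+N$, which gives $g\le k-3$.

A split bank of the current cycle lands at most $N-\omega$ flights at the peak. At most $g+1$ other banks touch it. So if at most $k$ banks touch the peak in all, then the number of flights landing there is at most

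$$k(N-\omega)+(g+1)\omega\ \le\ kN-2\omega,$$

and the peak has an unused slot.

Peaks are $\omega+1$ intervals apart, so each bank touches at most one. There are $m(k+1)-m/k$ banks of size $N$. Hence at least $m/(k(k+1))=kN$ peaks are touched by at most $k$ banks. It follows that $U\ge kN$, a contradiction. This proves the claim.

At the end of each of the $H$ later intervals, at least $U$ flights are waiting. The total delay is therefore at least $UH$. As $H\to\infty$, the ratio $UH/|F|$ tends to $U/k>(k-4)\omega=(\kappa-5)\omega$.

*Constant capacity.* For the second lower bound we may suppose that $h=\lfloor\omega/2\rfloor\ge2$. Let $b_t=1$ for $t<T$. Take one bank of width $\omega+1$, with $h$ flights scheduled in interval 1 and $h$ flights scheduled in interval $\omega+1$. Schedule a non-bank flight in every interval $t<T$ outside $[1,h]\cup[\omega+1,\omega+h]$.

For each $s\in[1,h]$, the LP gives weight $1/h$ to landing the early half of the bank at $s$ and the late half at $s+\omega$. All other flights land on time. In an integer solution, some bank flight lands at $\omega+h$ or later, so the first $h-1$ slots are unused. Letting $T\to\infty$ gives a gap of at least $h-1$ in the limit, as before. •

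### 4.3 The other three models

**Theorem 3:** For every $\sigma>1$, there are arbitrarily large instances satisfying Assumptions 1–3, with $\kappa=1$ and $\omega=2$, on which each of XTC, XW and XMM has delay gap $\Omega(|F|)$.

**Proof:** Let $m\ge4$ be even, let $T=2m+1$, and let $b_t=1$ for $t<T$. Take $m$ banks of width 3. Each has a heavy flight of weight 2 and a light flight of weight 1, both scheduled in interval 1.

Give each heavy flight the value $3/(4m)$ on each of the middle $m$ intervals of $[1,2m]$, and $1/(4m)$ on each of the outer $m$. Reverse these values for each light flight. Then (1.2) holds, and the point is feasible for all three relaxations:

- For XTC, all flights have the same expected arrival time.
- For XW, take $z_{jt}=1/(2m-2)\le3/(4m)$ for $t\le2m-2$, and zero otherwise.
- For XMM, take $z_{jt}=1/2$ throughout.

As $m\to\infty$, the value of $(D/2m)^\sigma$ at this point tends to $\int_0^1u^\sigma p(u)\,du$, where $p=7/6$ on $[1/4,3/4]$ and $p=5/6$ elsewhere. By strict convexity, this is less than $\int_0^1u^\sigma du$.

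In an integer solution, a bank that has begun landing by $t$ has finished by $t+2$. So at most a fraction $(t+2)/(2m)$ of the total weight lands by $t$. This gives $(D/2m)^\sigma\ge\int_0^1u^\sigma du-o(1)$. •

## 5. Variations on the Problem

Delay costs need not be powers. For instance, they may jump when a connection is missed. In this section, flight $f$ has an arbitrary nonnegative, nondecreasing cost $c_f$ as a function of its delay, and we write $c(x)=\sum_f\sum_{t\ge a_f}c_f(t-a_f)x_{ft}$. We use the following standard fact.

**Lemma 6:** Given distributions $\pi_j$ on $[1,T]$, one can sample in polynomial time intervals $\tau_j$ such that each $\tau_j$ has distribution $\pi_j$ and, in every outcome,

$$\Big|\,\#\{j:\tau_j\le t\}-\sum_j\pi_j([1,t])\,\Big|<1\qquad\text{for all } t.$$

**Proof:** Consider the nonnegative arrays $(p_{jt})$ with $\sum_tp_{jt}=1$ for all $j$, in which each sum $\sum_j\sum_{s\le t}p_{js}$ lies between the floor and the ceiling of its value at $\pi$. The constraint rows come from two laminar families, so the matrix is totally unimodular and the polytope is integral. Write $\pi$ as a convex combination of vertices and sample one. •

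### 5.1 General delay costs

Lemma 4 is no longer available, and we replace it as follows.

**Lemma 7:** Let $0<\varepsilon\le1$ and $R=\lceil\log_{4/3}(4/\varepsilon)\rceil$. In randomized polynomial time, one can divide each size $n_j$ into pieces and place them in the support of $\mu_j$ so that:

(i) in every outcome, the pieces in any block $I$ have total size at most $\beta(I)+4N(R+3)$;

(ii) if $d_j$ is the position of the latest piece of bank $j$, then $\Pr[d_j>t]\le(1+\varepsilon)\Pr[e_j>t]$ for all $t$.

**Proof:** See Appendix A. •

The logarithmic trade-off in Lemma 7 and the resampling step in its proof are those of Kumar and Swamy [6]. We include a proof because we need a bound on every block and on every tail.

**Theorem 4:** Let Assumptions 1 and 2 hold, let $\varepsilon$ and $R$ be as in Lemma 7, and put $\Delta=(\kappa+4R+14)\omega$. From any solution $(x,z)$ of the relaxation of XGF, one can sample in polynomial time a feasible solution of GHB whose arrival times satisfy

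$$\Pr[t_f>t+\Delta]\le(1+\varepsilon)(1-X_f(t))\qquad\text{for all } f \text{ and } t.$$

Hence $\mathrm E\sum_fc_f(\max\{0,\,t_f-a_f-\Delta\})\le(1+\varepsilon)\,c(x)$ for all nonnegative, nondecreasing costs.

**Proof:** A bank with $A_j\ge l$ and $d_j\le r$ has all of its pieces in $[l,r]$. By Lemmas 2 and 7, condition (3.2) holds with $k=\kappa+4R+12$. Lemma 3 gives $t_f\le d_j+\Delta-\omega$ for $f\in\Phi_j$. By (ii) and (3.1),

$$\Pr[t_f>t+\Delta]\le\Pr[d_j>t+\omega]\le(1+\varepsilon)\Pr[q_f>t].$$

The cost bound follows by writing $c_f$ as $c_f(0)$ plus a nonnegative combination of unit step functions. •

### 5.2 General capacities

During a ground stop, capacity may vanish and Assumption 2 fails. We now drop all three assumptions, and compensate with extra capacity instead of extra delay.

The *window* of bank $j$ at $s$ is $[s,\min\{T,s+w_j-1\}]$. Let XGF$^+$ be XGF with $z_{js}$ fixed to zero whenever this window has capacity less than $n_j$. This removes no integer solution. The next proof uses filtering (Lin and Vitter [7]) and rounding by size, in the spirit of Shmoys and Tardos [10]. The step specific to banks is the choice of windows from a middle range of quantiles.

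**Theorem 5:** Let the capacities, widths and scheduled times be arbitrary, and let $k\ge4$ be an integer. From any solution $(x,z)$ of the relaxation of XGF$^+$, one can compute in polynomial time an integer assignment that satisfies (1.3) and all banking constraints, lands at most $(2k+8)b_t$ flights in each interval $t$, and costs at most $\frac{k}{k-3}\,c(x)$.

**Proof:** Put $d_f=q_f(3/k)$. Since $q_f(\theta)\ge d_f$ for $\theta\ge3/k$, any assignment with $a_f\le t_f\le d_f$ for all $f$ meets the cost bound.

For $i=1,2,3$, let $\Theta_i=((i-1)/k,\ i/k]$. For a block $I$, let

$$L_i(I)=\sum_f\Pr[\theta\in\Theta_i\text{ and }q_f(\theta)\in I].$$

Then $L_1(I)+L_2(I)+L_3(I)\le b(I)$.

*Choosing windows.* Let $\pi_j$ be the distribution of $q_g(\theta)$ when $g$ is uniform in $\Phi_j$ and $\theta$ is uniform in $\Theta_2$. Then $\sum_jn_j\pi_j(I)=kL_2(I)$. Put bank $j$ in class $u$, where $u$ is the least power of two with $u\ge n_j$. Apply Lemma 6 to each class, and take any outcome.

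By Lemma 1, there is a $\theta_j\in\Theta_2$ such that $\tau_j$ lies in the window $W_j$ at $s_j(\theta_j)$. The $z$-variable of this window is positive, so $n_j\le b(W_j)$.

If $W_j\subseteq I$, then $\tau_j\in I$ and the class of $j$ satisfies $u<2b(I)$. The powers of two below $2b(I)$ sum to at most $4b(I)$. Therefore

$$\sum_{j:\,W_j\subseteq I}n_j\ \le\sum_{u<2b(I)}u\Big(2+\sum_{j\text{ in class }u}\pi_j(I)\Big)\ \le\ 8b(I)+2kL_2(I). \tag{5.1}$$

*Assigning flights.* Allow $f\in\Phi_j$ to land anywhere in the block $J_f=W_j\cap[a_f,d_f]$, which contains $q_f(\theta_j)$. If $J_f\ne W_j$, then one of the following holds.

- The time $a_f$ is later than the start of $W_j$. Then $q_f(\theta)\in[a_f,q_f(\theta_j)]\subseteq J_f$ for all $\theta\in\Theta_1$.
- The time $d_f$ is earlier than the end of $W_j$. Then $q_f(\theta)\in[q_f(\theta_j),d_f]\subseteq J_f$ for all $\theta\in\Theta_3$.

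So at most $k(L_1(I)+L_3(I))$ flights have $J_f\ne W_j$ and $J_f\subseteq I$. Inequality (5.1) bounds the number with $J_f=W_j\subseteq I$. In all, at most $(2k+8)b(I)$ flights have $J_f\subseteq I$.

Since every $J_f$ is a block, this is Hall's condition for assigning each flight within $J_f$ under the capacities $(2k+8)b_t$. A maximum flow computation finds the assignment. •

Thus a capacity factor $K$ brings the cost within a factor $1+O(1/K)$ of the LP value. This rate cannot be improved. For an integer $K$, take the capacities $(K+2,1,0,K+2)$ and one bank of width 2, with one flight scheduled in interval 1 and $K+1$ flights scheduled in interval 2. The LP lands a fraction $1/(K+1)$ of the bank on time and the rest in interval 4. Even with capacities $Kb_t$, an integer solution must land the whole bank in interval 4. For the objective (1.1), the cost ratio is at least $1+1/K$.

## 6. Closing Remarks

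The experiments of Hoffman and Ball singled out XSS and XGF, and the worst case singles out the same two models. Under Assumptions 1–3, their error is controlled by the bank width and the variation in capacity, however long the congestion lasts. The error of the other three models can grow in proportion to the number of flights. Theorem 2 also shows that any improvement to the leading term $\kappa\omega$ needs inequalities that link different banks.

Our bounds describe how the gap grows. Their constants are too large to account for the particular percentages reported in [4]. For constant capacity and large $\omega$, the best coefficient of $\omega$ lies between $1/2$ and $6$, and we do not know its value. We also do not know whether Theorem 4 holds with $\varepsilon=0$ and $\Delta=O(\kappa\omega)$. Overlapping banks and connections between airports are not covered by our proofs.

## Appendix A

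**Proof of Lemma 7:** Each bank has a *live size* $m_j$, initially $n_j$, and a distribution $\pi_j$, initially $\mu_j$. A bank is live while $m_j>0$. The current load consists of the pieces already placed together with $\sum_jm_j\pi_j$.

At every stage, let $u_j$ be the largest power of two not exceeding $m_j$. Sample $\tau_j$ from $\pi_j$ by applying Lemma 6 to each set of live banks with equal $u_j$. Then apply one of the following operations to all live banks.

- *Resample.* Replace $\pi_j$ by $\lambda_j\delta_{\tau_j}+(1-\lambda_j)\pi_j$, where $\delta_{\tau_j}$ is the point mass at $\tau_j$ and $\lambda_j=u_j/m_j>1/2$.
- *Place.* Put a piece of size $u_j$ at $\tau_j$, subtract $u_j$ from $m_j$, and leave $\pi_j$ unchanged.

Resample $R$ times. Then alternately place and resample until no bank is live. Each placement at least halves every live size, so there are $O(R+\log N)$ stages. Supports never grow.

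*Proof of (i).* Both operations change the load by $\sum_ju_j(\delta_{\tau_j}-\pi_j)$. Suppose that all live sizes are at most $L$. By Lemma 6, the load of $[1,t]$ then changes by at most the sum of the powers of two up to $L$, which is at most $2L$. The total change over all stages is at most

$$2NR+2N+4(N/2+N/4+\cdots)=2N(R+3).$$

A block is the difference of two initial segments, so (i) follows.

*Proof of (ii).* Fix $j$ and $t$, and let $y$ be the current mass of $\pi_j$ after $t$. Define a potential $\psi$ as follows. It equals 1 if a piece of $j$ has been placed after $t$. Otherwise it equals $y+Ky(1-y)$ while $j$ is live, and 0 afterwards.

The coefficient $K$ starts at $4(3/4)^R$. Each resampling multiplies it by $4/3$, and each placement resets it to 3. Thus $K=4$ just before every placement.

We check that $\psi$ does not increase in conditional expectation. Only the case where $j$ is live and has no piece after $t$ needs attention. Given the past, $\tau_j>t$ with probability $y$.

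At a resampling, the new value $y'$ has mean $y$ and variance $\lambda_j^2\,y(1-y)$. So

$$\mathrm E[y'(1-y')]=(1-\lambda_j^2)\,y(1-y)\le\tfrac34\,y(1-y),$$

which offsets the increase in $K$. At a placement, the expected new potential is at most

$$y+(1-y)\big(y+3y(1-y)\big)\ \le\ y+4y(1-y).$$

At the end, $\psi$ is the indicator of $d_j>t$. At the start, $y=\Pr[e_j>t]$ and $K\le\varepsilon$, so $\psi\le(1+\varepsilon)y$. This proves (ii). •
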